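# Self-adaptive extragradient-type methods with the optimal asymptotic rate per constraint evaluation for strongly pseudomonotone variational inequalities with smooth constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities in a real Hilbert space over a set defined by finitely many convex constraints that have Lipschitz gradients and satisfy Slater's condition. The mapping is $L$-Lipschitz, and it is $\sigma$-strongly pseudomonotone on the feasible set. We give two algorithms that never project onto this set and need no problem constants. The first converges Q-linearly. The second has R-linear factor at most $1-\sqrt{\sigma/(\sigma+\Lambda)}$ per constraint evaluation, whatever the value of $L$. Here $\Lambda$ is a Lipschitz constant of the sum of the constraint gradients weighted by any Lagrange multiplier. In infinite dimensions, no deterministic method guarantees a smaller factor. If $\Lambda$ is replaced by $(1+\varepsilon)^3\Lambda$ in this factor, where $0<\varepsilon\le1/2$, then asymptotically $O(\varepsilon^{-1}(L/\sigma)\ln(1/\delta))$ values of the mapping suffice for accuracy $\delta$. For fixed $\varepsilon$, this order is also optimal.

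**Keywords:** Extragradient method; Linearized constraints; Strongly pseudomonotone; Optimal linear rate; Variational inequality

## 1 Introduction

Given a closed convex subset $C$ of a real Hilbert space $H$ and a mapping $f:H\to H$, the problem $VI(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

When $C$ is described by convex inequalities, the projection $P_C$ may be expensive. Fukushima [7] replaced it by a projection onto a half-space. Censor, Gibali and Reich [3] did the same for one of the two projections in the extragradient method.

Ma and Wang [14] studied two self-adaptive versions of Tseng's method [19] for $C=\{x\mid c(x)\le0\}$. Both have the form

$$y^k=P_{X_k}\big(x^k-\lambda_kf(x^k)\big),\qquad x^{k+1}=P_{C_k}\big(y^k-\lambda_k(f(y^k)-f(x^k))\big),\tag{1.2}$$

where the half-space $C_k$ comes from linearizing $c$ at $x^k$. For a strongly pseudomonotone Lipschitz mapping they proved Q-linear convergence, but with $X_k=C$. With $X_k=C_k$ they proved weak convergence for a monotone mapping. That result requires the first step size to be bounded in terms of the multiplier $\eta$ and the Lipschitz constant $K$ of $\nabla c$.

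More is known under monotonicity. For monotone problems with smooth constraints, Boob, Deng and Khalafi [2] reach gap $\delta$ with $O(1/\delta)$ evaluations. Wu, Luo and Ouyang [22] reduce the number of constraint evaluations to $O(1/\sqrt\delta)$ without knowing the Lipschitz constants. For strongly convex minimization, Zhang and Lan [23] and Muehlebach and Jordan [15] obtain linear rates governed, up to constant factors, by the square root of the condition number of the Lagrangian. The exact optimal linear rate is known for unconstrained minimization [5, 21] and for composite minimization with an exact proximal oracle [20]. These results leave two questions.

**Question 1** *Does the linear convergence theorem of [14] survive when $P_C$ is unavailable and no constant of the problem is known?*

**Question 2** *What is the best possible linear rate per linearization of the constraints?*

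We answer both for finitely many smooth convex constraints under Slater's condition (conditions C1 and C2 below). Put

$$\rho_*(\chi)=1-\frac1{\sqrt{1+\chi}}.$$

Theorem 3.1 answers Question 1 affirmatively. Theorems 4.1 and 5.1 show that, for deterministic methods in infinite dimensions, the optimal R-linear factor in Question 2 is exactly $\rho_*(\Lambda/\sigma)$. For one constraint we may take $\Lambda=\eta K$, and the factor is

$$1-\sqrt{\frac{\sigma}{\sigma+\eta K}}.$$

It is attained without knowing $\sigma$, $L$, $K$ or $\eta$. It can also be approached arbitrarily closely while the number of values of $f$ keeps the optimal order $(L/\sigma)\ln(1/\delta)$, with a constant that depends on the closeness. We do not assume monotonicity, second derivatives, unique multipliers or strict complementarity.

The rates are asymptotic, with lower-order terms that depend on the problem. Our results do not cover nonsmooth constraints, which [14] handles through $P_C$, or merely monotone mappings.

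Several ingredients come from earlier work. Algorithm 1 combines Tseng's step with a relative error test in the style of [18] and a correction towards a Slater point, a device also used in [4]. Algorithm 2 uses a variant of Robinson's linearly constrained Lagrangian subproblem [17], with active constraints identified in the spirit of [6]. Its inner procedure builds on the triple momentum method [20, 21] and the weighted inequality of [12]. Evaluating two parts of an operator at different frequencies is the idea of sliding [10, 11]. Our main lower bound adapts the construction of Drori and Taylor [5] to a constraint oracle.

Section 2 contains the assumptions and basic estimates. Sections 3 and 4 analyze the two algorithms. Section 5 gives the examples that prove optimality.

## 2 Preliminaries

Let $c_1,\dots,c_p:H\to\mathbb R$, and put $c=\max_ic_i$ and $C=\{x\in H\mid c(x)\le0\}$.

**Definition 2.1** The mapping $f$ is $\sigma$-strongly pseudomonotone on $C$ if, for all $x,y\in C$,

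$$\langle f(x),y-x\rangle\ge0\quad\Rightarrow\quad\langle f(y),y-x\rangle\ge\sigma\|y-x\|^2.$$

The following conditions are in force throughout.

**C1:** *$f$ is $L$-Lipschitz on $H$ and $\sigma$-strongly pseudomonotone on $C$, where $0<\sigma\le L$.*

**C2:** *Each $c_i$ is convex with a $K$-Lipschitz gradient, and $c(s)<0$ for some $s\in H$.*

A Lipschitz, strongly pseudomonotone variational inequality on a nonempty closed convex set has exactly one solution [9]. We denote it by $x^*$. Then

$$\langle f(y),y-x^*\rangle\ge\sigma\|y-x^*\|^2,\quad\forall y\in C.\tag{2.1}$$

By Slater's condition, the multiplier set

$$\mathcal M=\Big\{\eta\in\mathbb R^p_+\ \Big|\ f(x^*)+\sum_i\eta_i\nabla c_i(x^*)=0,\ \ \eta_ic_i(x^*)=0\ \ \forall i\Big\}$$

is nonempty and bounded. We let $\Lambda\ge0$ be a common Lipschitz constant of the mappings $\sum_i\eta_i\nabla c_i$ for $\eta\in\mathcal M$.

**Definition 2.2** A *constraint evaluation* returns all $c_i(x)$ and $\nabla c_i(x)$ at one point. If $\hat x_N$ is the latest point reported by a method after $N$ constraint evaluations, we put

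$$\mathsf R_c=\limsup_{N\to\infty}\|\hat x_N-x^*\|^{1/N}.$$

The factor $\mathsf R_f$ is defined in the same way by counting values of $f$.

**Remark 2.1** A Slater point can be computed with finitely many evaluations. While $c(s^k)\ge0$, take $\xi^k\in\partial c(s^k)$, which is nonzero, and set $s^{k+1}=s^k-\xi^k/((k+1)\|\xi^k\|)$. If $C$ contains the ball with center $\bar s$ and radius $\varrho>0$, then

$$\|s^{k+1}-\bar s\|^2\le\|s^k-\bar s\|^2-\frac{2\varrho}{k+1}+\frac1{(k+1)^2}.$$

This cannot hold for all $k$. We therefore regard $s$ as known.

Define

$$l_i(x;y)=c_i(x)+\langle\nabla c_i(x),y-x\rangle,\qquad C(x)=\{y\mid l_i(x;y)\le0\ \ \forall i\}.$$

Condition C2 gives

$$0\le c_i(y)-l_i(x;y)\le\tfrac K2\|y-x\|^2,\tag{2.2}$$

so $C\subset C(x)$. With $c_+=\max\{c,0\}$, convexity also gives

$$\pi(z):=z+\frac{c_+(z)}{c_+(z)-c(s)}(s-z)\in C,\qquad\|\pi(z)-z\|\le\frac{\|s-z\|}{|c(s)|}\,c_+(z).\tag{2.3}$$

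**Lemma 2.1** ([1]) *The following hold.*

(a) *If $Q$ is closed and convex, then $\langle P_Qv-v,P_Qv-y\rangle\le0$ for all $v\in H$ and $y\in Q$, and $P_Q$ is nonexpansive.*

(b) *If $g:H\to\mathbb R$ is convex with an $\ell$-Lipschitz gradient, then*
$$g(u)\ge g(v)+\langle\nabla g(v),u-v\rangle+\tfrac1{2\ell}\|\nabla g(u)-\nabla g(v)\|^2.$$

(c) *For all $x,x',z,v\in H$,*
$$2\langle x'-x,z-v\rangle=\|x'-v\|^2-\|x-v\|^2+\|x-z\|^2-\|x'-z\|^2.$$

Constants in $O(\cdot)$ may depend on the problem, on $s$, and on the bounded set or starting point under consideration. Progress is measured by the computable residual

$$r(x)=\|x-P_{C(x)}(x-f(x))\|.$$

**Lemma 2.2** *On every bounded set, $\|x-x^*\|=O(r(x))$ and $r(x)=O(\|x-x^*\|)$.*

*Proof* Write $z=P_{C(x)}(x-f(x))$, $r=r(x)$, $R=\|x-x^*\|$ and $d=\|z-x^*\|$. Since $x^*\in C(x)$, the point $z$ stays bounded and

$$\langle f(x)+z-x,z-x^*\rangle\le0.\tag{2.4}$$

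Hence $\langle f(z),z-x^*\rangle\le(1+L)rd$. By (2.2) and (2.3), $\|\pi(z)-z\|=O(r^2)$. Both sides of (2.1) are Lipschitz in $y$ on bounded sets, so applying (2.1) at $\pi(z)$ gives

$$\sigma d^2\le(1+L)rd+O(r^2).$$

Thus $d=O(r)$ and $R\le r+d=O(r)$.

Conversely, if $c_i(x^*)=0$, then $l_i(x;z)\le0$ and (2.2) imply

$$\langle\nabla c_i(x^*),z-x^*\rangle\le\tfrac K2R^2+KRd.$$

Summing with weights $\eta\in\mathcal M$ and using (2.4), we obtain

$$d^2\le(1+L)Rd-\langle f(x^*),z-x^*\rangle\le O(R^2+Rd).$$

Thus $d=O(R)$ and $r\le R+d=O(R)$. □

The next lemma replaces monotonicity in our analysis. It is a quantitative, derivative-free form of the tangential condition for differentiable pseudomonotone mappings in [8].

**Lemma 2.3** *There is $M>0$ such that all $y\in C$ sufficiently close to $x^*$ satisfy*

$$\langle f(y)-f(x^*),y-x^*\rangle\ge\sigma\|y-x^*\|^2-M\|y-x^*\|\,\langle f(x^*),y-x^*\rangle.$$

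*Proof* Put $R=\|y-x^*\|$ and $\alpha=\langle f(x^*),y-x^*\rangle\ge0$. If $\alpha=0$, the claim is (2.1).

Otherwise $f(x^*)\ne0$. Since $s$ is interior to $C$, (1.1) gives $\gamma:=\langle f(x^*),s-x^*\rangle>0$. Let

$$v_t=x^*+t(s-x^*),\qquad\varphi(t)=\langle f(v_t),y-v_t\rangle,\qquad t_1=2\alpha/\gamma=O(R).$$

Then $\varphi(0)=\alpha>0$. For small $R$ we have $t_1<1$ and $\varphi(t_1)=-\alpha+O(\alpha R)<0$. Choose $t\in(0,t_1)$ with $\varphi(t)=0$. As $v_t\in C$, Definition 2.1 yields

$$\langle f(y)-f(v_t),y-v_t\rangle\ge\sigma\|y-v_t\|^2.$$

Since $\|v_t-x^*\|=O(\alpha)$ and $\alpha=O(R)$, replacing $v_t$ by $x^*$ changes each side by $O(\alpha R)$. □

## 3 Convergence of the half-space extragradient algorithm

The first algorithm projects only onto $C(x^k)$, which is an intersection of at most $p$ half-spaces.

**Algorithm 1** Half-space extragradient algorithm

*Initialization:* Take $x^0\in H$ and $\lambda_0=1$. For $k=0,1,\dots$, perform the following steps.

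*Step 1.* Compute $z^k=P_{C(x^k)}(x^k-\lambda_kf(x^k))$ and $y^k=\pi(z^k)$.

*Step 2.* Test whether

$$\lambda_k^2\|f(y^k)-f(x^k)\|^2+2\lambda_k\langle f(y^k),y^k-z^k\rangle\le\tfrac12\|x^k-z^k\|^2.\tag{3.1}$$

*Step 3.* If (3.1) holds, set $x^{k+1}=z^k-\lambda_k(f(y^k)-f(x^k))$ and $\lambda_{k+1}=\lambda_k$. Otherwise set $x^{k+1}=x^k$ and $\lambda_{k+1}=\lambda_k/2$.

**Lemma 3.1** *If (3.1) holds, then*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\tfrac12\|x^k-z^k\|^2-2\lambda_k\sigma\|y^k-x^*\|^2.$$

*Proof* We have $x^{k+1}-x^k=(z^k-x^k+\lambda_kf(x^k))-\lambda_kf(y^k)$. Lemma 2.1(a) and (2.1) give

$$\langle x^{k+1}-x^k,z^k-x^*\rangle\le\lambda_k\langle f(y^k),y^k-z^k\rangle-\lambda_k\sigma\|y^k-x^*\|^2.$$

Expand the left side by Lemma 2.1(c) and use (3.1). □

**Theorem 3.1** *Assume C1 and C2. For each $R>0$ there are $\vartheta\in(0,1)$ and $k_0\in\mathbb N$ with the following property. If $\|x^0-x^*\|\le R$, then (3.1) fails at most $k_0$ times, and all remaining iterations satisfy*

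$$\|x^{k+1}-x^*\|\le\vartheta\|x^k-x^*\|.$$

*In particular, $x^k\to x^*$ Q-linearly and $\|x^k-x^*\|\le\vartheta^{k-k_0}\|x^0-x^*\|$.*

*Proof* By Lemma 3.1, $\|x^k-x^*\|$ is nonincreasing. Since $\lambda_k\le1$, the points $x^k,z^k,y^k$ lie in a bounded set determined by $R$. By (2.2) and (2.3), there is $M=M(R)$ such that

$$\|y^k-z^k\|\le M\|x^k-z^k\|^2,\qquad\|y^k-x^k\|\le M\|x^k-z^k\|,\qquad\|f(y^k)\|\le M.$$

The left side of (3.1) is therefore at most $\lambda_k(L^2+2)M^2\|x^k-z^k\|^2$. This bounds the number of failures by some $k_0=k_0(R)$, and then $\lambda_k\ge2^{-k_0}$. Finally,

$$\|x^k-x^*\|^2\le2M^2\|x^k-z^k\|^2+2\|y^k-x^*\|^2.$$

Hence the decrease in Lemma 3.1 is at least a fixed fraction of $\|x^k-x^*\|^2$. □

## 4 Convergence of the accelerated algorithm

The second algorithm works in stages. Each stage approximately solves a variational inequality for $f+\nabla g$ on a simple set $Q$, where the convex function $g$ carries the curvature of the constraints. We describe the inner procedure first. It evaluates $\nabla g$ with period $h$ and performs a Tseng step for $f$ with period $\tau$.

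**Procedure A**

*Input:* A nonempty closed convex set $Q$, a differentiable convex function $g$ with $\nabla g(0)=0$, numbers $\mu,\ell,\hat L,t_0>0$, and $\theta\in(0,\frac12]$.

*Initialization:* Put $B(y)=f(y)-\mu y$ and

$$\rho=\rho_*(\ell/\mu),\quad h=\ln\frac1\rho,\quad m=\frac{2(1-\rho)}{\rho(2-\rho)},\quad\nu=2-\rho^2,\quad a=\nu+\rho,\quad\lambda=\frac1{2(\hat L+\mu)}.$$

Choose $\tau\in(\lambda\theta\mu/4,\lambda\theta\mu/2]$ such that $\log_2(\tau/h)\in\mathbb Z$. Let $T$ be the least multiple of $\max\{h,\tau\}$ with $T\ge t_0$. Partition $[0,T)$ into the intervals $I_k=[kh,(k+1)h)$, and also into the intervals $I'_j=[j\tau,(j+1)\tau)$. Write

$$[\phi]_I=\frac{\int_Ie^{2t}\phi(t)\,dt}{\int_Ie^{2t}\,dt}.$$

Set $u^0=S^0=w^0=0$, and let $t$ run through $[0,T)$.

*Step 1.* With $G^k=\nabla g(u^k)/\ell$ and $U^k=S^k-2G^k$, define on $I_k\cap I'_j$

$$z(t)=P_Q\left(\frac{\nu(w^j-\lambda B(w^j))+\lambda\ell U^k}{\nu+\lambda\ell m}\right),\qquad b(t)=\frac{U^k-mz(t)}\nu.\tag{4.1}$$

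*Step 2.* At the end of $I_k$, set

$$S^{k+1}=\rho\big(U^k-a[b]_{I_k}\big),\qquad u^{k+1}=\rho^2(u^k-G^k)+S^{k+1}.\tag{4.2}$$

*Step 3.* At the end of $I'_j$, set

$$y^j=[z]_{I'_j},\qquad w^{j+1}=y^j-\lambda\big(B(y^j)-B(w^j)\big).\tag{4.3}$$

*Output:* $\bar w=P_Q(w^{T/\tau})$.

The functions $z$ and $b$ are piecewise constant, so all means are finite sums. The procedure uses $T/h$ values of $\nabla g$ and $2T/\tau$ values of $f$. For its analysis, put

$$\mathcal D(u,v)=\frac{g(u)-g(v)-\langle\nabla g(v),u-v\rangle}\ell-\frac{\|\nabla g(u)-\nabla g(v)\|^2}{2\ell^2},$$

and set $u^{-1}=G^{-1}=0$.

**Lemma 4.1** *Let $\tilde x\in Q$ and $\Delta\ge0$. Suppose that*

(i) *$\|f(y^j)-f(w^j)\|\le\hat L\|y^j-w^j\|$ for $0\le j<T/\tau$;*

(ii) *$\mathcal D(u^{k-1},u^k)$, $\mathcal D(\tilde x,u^k)$ and $\mathcal D(u^k,\tilde x)$ are nonnegative for $0\le k<T/h$;*

(iii) *$\langle f(y)+\nabla g(\tilde x),y-\tilde x\rangle\ge(1+\theta)\mu\|y-\tilde x\|^2-\Delta$ for all $y\in Q$.*

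*Then*

$$\|\bar w-\tilde x\|^2\le\frac9\theta\Big(1+\frac\ell\mu\Big)e^{-2T}\|\tilde x\|^2+\frac{8\Delta}{\theta\mu}.$$

*Proof* Define

$$G^*=\frac{\nabla g(\tilde x)}\ell,\quad b^*=-G^*-\frac\mu\ell\tilde x,\quad S^*=(1-\rho^2)\tilde x+\rho^2G^*,\quad U^*=S^*-2G^*.$$

We have $\mu/\ell=(1-\rho)^2/(\rho(2-\rho))$ and $a=(1+\rho)(2-\rho)$. Hence $m-\nu\mu/\ell=1-\rho^2$ and $\rho a\mu/\ell=(1-\rho)(1-\rho^2)$, which give

$$U^*=m\tilde x+\nu b^*,\qquad S^*=\rho(U^*-ab^*),\qquad\tilde x=\rho^2(\tilde x-G^*)+S^*.\tag{4.4}$$

In this proof, a hat on $G,b,S,U$ denotes the difference from the starred value, and $\hat u^k=u^k-\tilde x$. We estimate

$$\psi(t)=\langle\hat b(t),z(t)-\tilde x\rangle$$

from above using Step 2, and from below using Step 3.

*Upper estimate.* Let $q_k=\mathcal D(u^k,\tilde x)\ge0$ and $X^k=\hat u^k-\hat G^k$. Expanding the definition of $\mathcal D$ gives

$$\mathcal D(u^{k-1},u^k)=q_{k-1}-q_k+\langle\hat G^k,X^k-X^{k-1}\rangle,\qquad\mathcal D(\tilde x,u^k)=-q_k+\langle\hat G^k,X^k\rangle.$$

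By (4.2) and (4.4), $X^k-\rho^2X^{k-1}=\hat S^k-\hat G^k$. The initial values make this true for $k=0$ as well. Adding the two identities with weights $\rho^2$ and $1-\rho^2$, we get from (ii)

$$\langle\hat G^k,\hat S^k-\hat G^k\rangle\ge q_k-\rho^2q_{k-1}.$$

With $V_k=\|\hat S^k\|^2+4\rho^2q_{k-1}\ge0$, this says

$$\|\hat U^k\|^2+4q_k\le V_k.\tag{4.5}$$

On $I_k$, (4.1) and (4.4) give $m\psi=\langle\hat b,\hat U^k-\nu\hat b\rangle$, which is concave in $\hat b$. Put $\beta=[\hat b]_{I_k}$. Since $2\nu\ge a$, Jensen's inequality yields

$$\begin{aligned}
\rho^{-2}\|\hat S^{k+1}\|^2&=\|\hat U^k\|^2-2a\langle\beta,\hat U^k-\nu\beta\rangle-a(2\nu-a)\|\beta\|^2\\
&\le\|\hat U^k\|^2-2am[\psi]_{I_k}.
\end{aligned}$$

Together with (4.5), this gives $e^{2h}V_{k+1}\le V_k-2am[\psi]_{I_k}$. As $am=2\rho(e^{2h}-1)$, we obtain

$$e^{2(k+1)h}V_{k+1}\le e^{2kh}V_k-8\rho\int_{I_k}e^{2t}\psi\,dt.$$

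To bound $V_0$, note that

$$0\le q_{-1}\le\mathcal D(0,\tilde x)+\mathcal D(\tilde x,0)=\langle G^*,\tilde x\rangle-\|G^*\|^2\le\tfrac14\|\tilde x\|^2.$$

Thus $\|G^*\|\le\|\tilde x\|$, $\|S^*\|\le\|\tilde x\|$ and $V_0\le2\|\tilde x\|^2$. Summing over $k$ gives

$$\int_0^Te^{2t}\psi\,dt\le\frac{\|\tilde x\|^2}{4\rho}.\tag{4.6}$$

*Lower estimate.* On $I'_j$, Lemma 2.1(a) applied to (4.1) gives

$$\lambda\ell\psi(t)\ge\langle z(t)-w^j+\lambda(B(w^j)-\ell b^*),z(t)-\tilde x\rangle.$$

The right side is convex in $z(t)$. Jensen's inequality and (4.3) therefore imply

$$\lambda\ell[\psi]_{I'_j}\ge\langle w^{j+1}-w^j,y^j-\tilde x\rangle+\lambda\langle B(y^j)-\ell b^*,y^j-\tilde x\rangle.$$

Since $y^j\in Q$, (iii) bounds the last inner product below by $\theta\mu\|y^j-\tilde x\|^2-\Delta$. By (i), $\|w^{j+1}-y^j\|\le\frac12\|w^j-y^j\|$. Put $W_j=\|w^j-\tilde x\|^2$. Using Lemma 2.1(c) and $2\tau\le\lambda\theta\mu\le\frac14$, we find

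$$\begin{aligned}
2\lambda[\ell\psi+\Delta]_{I'_j}&\ge W_{j+1}-W_j+\tfrac34\|w^j-y^j\|^2+2\lambda\theta\mu\|y^j-\tilde x\|^2\\
&\ge W_{j+1}-(1-\lambda\theta\mu)W_j\\
&\ge W_{j+1}-e^{-2\tau}W_j.
\end{aligned}$$

Multiply by $e^{2(j+1)\tau}$, sum over $j$, and insert (4.6). The result is

$$e^{2T}W_{T/\tau}\le\|\tilde x\|^2+\frac{4\lambda}{1-e^{-2\tau}}\left(\frac{\ell\|\tilde x\|^2}{4\rho}+\frac{e^{2T}\Delta}2\right).$$

Now $1-e^{-2\tau}\ge\tau\ge\lambda\theta\mu/4$ and $\ell/(\mu\rho)=(2-\rho)(1+\ell/\mu)$. Since $\|\bar w-\tilde x\|^2\le W_{T/\tau}$, the lemma follows. □

Conditions (i) and (ii) can be tested once $\tilde x$ is known. When a stage fails, we use Algorithm 1 to compute a suitable $\tilde x$, and the tests show which parameter to correct. Put $\delta_n=e^{-n^2}$.

**Algorithm 2** Accelerated self-adaptive algorithm

*Initialization:* Take $\varepsilon\in[0,\frac12]$ and $x_0\in H$. Run Algorithm 1 from $x_0$ until $r\le\delta_1$, and call the result $x_1$. At stage $n=1,2,\dots$, report $x=x_n$, put $D=n\delta_n$, and perform the following steps.

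*Step 1.* If $n=2^d$ for an integer $d\ge0$, reset

$$\theta=\max\{\varepsilon,1/(d+2)\},\qquad\mu=2^d,\qquad\ell=\hat L=2^{-d}.$$

*Step 2.* Call $J\subset\{i\mid c_i(x)\ge-D\}$ *admissible* if there are $\hat\eta_i\ge0$ with

$$\Big\|f(x)+\sum_{i\in J}\hat\eta_i\nabla c_i(x)\Big\|\le D.$$

Choose an inclusion-minimal admissible set $J$, possibly empty, and corresponding coefficients. Put

$$g(y)=\sum_{i\in J}\hat\eta_i\big(c_i(y)-l_i(x;y)\big),$$

$$Q=\{y\mid\|y-x\|\le D,\ \ l_i(x;y)=0\ (i\in J),\ \ l_i(x;y)\le D^2\ (i\notin J)\}.$$

If no set is admissible, or if $Q$ is empty, perform only Step 4 and end the stage.

*Step 3.* With the origin translated to $x$, run Procedure A with $t_0=2n+\sqrt n$. If $r(\bar w)\le\delta_{n+1}$, set $x_{n+1}=\bar w$ and end the stage.

*Step 4.* Run Algorithm 1 from $x$ until $r\le\delta_{n+3}$, and call the result $x_{n+1}$.

*Step 5.* Put $\tilde x=P_Q(x_{n+1})$ and examine the run in Step 3. If condition (i) of Lemma 4.1 fails, double $\hat L$. Otherwise, if (ii) fails, multiply $\ell$ by $1+\theta$. If both hold, divide $\mu$ by $1+\theta$.

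**Remark 4.1** A minimal $J$ can be found by trying to delete one index at a time, which takes at most $p+1$ nonnegative least squares problems. Neither this nor $P_Q$ requires further evaluations. For $p=1$, the set $Q$ is a ball cut by at most one hyperplane or half-space, so all steps are explicit.

Each stage increases the distance to $x^*$ by at most $n\delta_n$. Hence $\{x_n\}$ is bounded. Theorem 3.1 and Lemma 2.2 show that every stage terminates and, since $r(x_n)\le\delta_n$, that

$$\|x_n-x^*\|=O(\delta_n).\tag{4.7}$$

**Lemma 4.2** *For all large $n$, Step 2 yields a nonempty $Q$, and $\nabla g$ is $(\Lambda+O(D))$-Lipschitz. If Step 5 is reached, then $\|\tilde x-x^*\|=O(\delta_{n+3})$ and*

$$\langle f(y)+\nabla g(\tilde x),y-\tilde x\rangle\ge\sigma\|y-\tilde x\|^2-O(D\delta_{n+3}),\quad\forall y\in Q.$$

*Proof* Call $J$ *exact* if $c_i(x^*)=0$ for $i\in J$ and some $\eta\in\mathcal M$ vanishes outside $J$. Exact sets exist. They are admissible for large $n$, by (4.7) and $\delta_n=o(D)$.

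Conversely, suppose that $J$ is admissible for infinitely many $n$. Its indices are then active at $x^*$. For these $n$, once large,

$$\langle\nabla c_i(x),s-x\rangle\le c(s)+D\le c(s)/2,\quad i\in J.$$

Taking the inner product with $s-x$ in the definition of admissibility shows that the coefficients $\hat\eta_i$ are bounded. Passing to a cluster point shows that $J$ is exact. There are finitely many index sets, so the two notions coincide for large $n$.

The chosen $J$ is thus a minimal exact set. By Carathéodory's theorem for cones, the vectors $\nabla c_i(x^*)$, $i\in J$, are linearly independent. The vectors $\nabla c_i(x)$, $i\in J$, are then uniformly independent for large $n$. Let $\eta\in\mathcal M$ vanish outside $J$. From

$$\sum_{i\in J}(\hat\eta_i-\eta_i)\nabla c_i(x)=O(D)$$

we get $\hat\eta_i-\eta_i=O(D)$. This proves the Lipschitz bound.

For $i\in J$, (2.2) gives $l_i(x;x^*)=O(\delta_n^2)$. By uniform independence, there is $x'$ with $l_i(x;x')=0$ for $i\in J$ and $\|x'-x^*\|=O(\delta_n^2)$. For large $n$ we have $\|x'-x\|\le D$ and $l_i(x;x')\le c_i(x')\le D^2$ for every $i$. Hence $x'\in Q$.

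Suppose that Step 5 is reached. Then $\|x_{n+1}-x^*\|=O(\delta_{n+3})$ by Lemma 2.2. Since $\|\tilde x-x'\|\le\|x_{n+1}-x'\|$ and $D^2=O(\delta_{n+3})$, we obtain $\|\tilde x-x^*\|=O(\delta_{n+3})$.

Let $v=-\sum_{i\in J}\eta_i\nabla c_i(x)$. This vector is orthogonal to $Q-Q$, and

$$f(x^*)=v+O(D),\qquad f(x^*)+\nabla g(\tilde x)=v+O(\delta_{n+3}).\tag{4.8}$$

Take $y\in Q$. By (2.2) and (2.3), $y'=\pi(y)$ satisfies $\|y'-y\|=O(D^2)$. Therefore

$$\langle f(x^*),y'-x^*\rangle=\langle v,y-x'\rangle+O(D^2)=O(D^2).$$

Lemma 2.3 now gives $\langle f(y')-f(x^*),y'-x^*\rangle\ge\sigma\|y'-x^*\|^2-O(D^3)$. All the points involved lie within $O(D)$ of $x^*$, so

$$\langle f(y)-f(x^*),y-\tilde x\rangle\ge\sigma\|y-\tilde x\|^2-O(D\delta_{n+3}).$$

By (4.8), $\langle f(x^*)+\nabla g(\tilde x),y-\tilde x\rangle=O(D\delta_{n+3})$. Adding the last two relations proves the lemma. □

**Theorem 4.1** *Assume C1 and C2, and let $\varepsilon\in[0,\frac12]$. From any starting point, the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $x^*$, and*

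$$\mathsf R_c\le1-\sqrt{\frac\sigma{\sigma+(1+\varepsilon)^3\Lambda}}.\tag{4.9}$$

*If $\varepsilon>0$, the same run satisfies*

$$\mathsf R_f\le\exp\Big(-\frac{\varepsilon\sigma}{88L}\Big).\tag{4.10}$$

*If $\varepsilon=0$, it reaches distance $\delta$ from $x^*$ with $O(\ln(1/\delta)\ln\ln(1/\delta))$ values of $f$ as $\delta\to0$.*

*Proof* Strong convergence follows from (4.7). Consider a block of stages $2^d\le n<2^{d+1}$ with $d$ large.

*Bounds on the parameters.* We claim that, throughout the block,

$$\hat L\le2L,\qquad\ell\le(1+\theta)(\Lambda+2^{-d}),\qquad\mu\ge\frac\sigma{(1+\theta)^2}.\tag{4.11}$$

These bounds hold after the reset. The first is preserved because (i) can fail only when $\hat L<L$. By Lemma 4.2, $\nabla g$ is $(\Lambda+2^{-d})$-Lipschitz throughout the block. By Lemma 2.1(b), (ii) can then fail only when $\ell<\Lambda+2^{-d}$, so the second bound is preserved.

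Suppose that (4.11) holds at the start of stage $n$, and that $\mu$ is decreased although $(1+\theta)\mu\le\sigma$. Then (i) and (ii) hold. By Lemma 4.2, (iii) holds with $\Delta=O(n\delta_n\delta_{n+3})$. Moreover, $1/\mu$ and $\ell/\mu$ are bounded independently of the block, $1/\theta=O(\ln n)$, and $\|\tilde x-x_n\|=O(\delta_n)$. Lemma 4.1 gives

$$\begin{aligned}
\|\bar w-\tilde x\|^2&=O(\ln n)\big(e^{-4n-2\sqrt n}\delta_n^2+n\delta_n\delta_{n+3}\big)\\
&=O(\ln n)\big(e^{-2\sqrt n}+ne^{-2n}\big)\delta_{n+1}^2.
\end{aligned}$$

By Lemmas 4.2 and 2.2, $r(\bar w)=o(\delta_{n+1})$. For large $d$ the stage would therefore have ended in Step 3, a contradiction. So $\mu$ is decreased only when $\mu>\sigma/(1+\theta)$, and (4.11) follows by induction.

*Cost of Steps 4 and 5.* Each stage that reaches Step 4 changes one parameter by a factor of at least $1+\theta$. Each parameter moves in only one direction within a block. By (4.11), the block contains $O(d/\theta)=O(d^2)$ such stages.

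By (4.7) and Lemma 2.2, Step 4 needs to reduce the distance to $x^*$ only by a factor $e^{O(n)}$. This takes $O(n)$ evaluations, by Theorem 3.1. Step 5 uses stored values and one new constraint evaluation. Up to stage $n$, these two steps therefore cost $O(n\ln^2n)=o(n^2)$ evaluations of either kind.

*Cost of Steps 2 and 3.* Since $\ell/\mu\ge n^{-2}$, we have $h=O(\ln n)$. Also $\tau\le\frac18$. Thus $T=2n+O(\sqrt n)$, and the values of $T$ up to stage $n$ sum to $(1+o(1))n^2$.

Let $\rho_\varepsilon$ be the right side of (4.9), and fix $\rho'\in(\rho_\varepsilon,1)$. As $\theta\to\varepsilon$, (4.11) gives $\limsup\ell/\mu\le(1+\varepsilon)^3\Lambda/\sigma$. Hence $h\ge\ln(1/\rho')$ eventually. Steps 2 and 3 use $T/h+O(1)$ constraint evaluations per stage. The total number $N_n$ used to produce $x_n$ thus satisfies

$$N_n\le(1+o(1))\frac{n^2}{\ln(1/\rho')}.$$

For large $n$ and $N_n\le N\le N_{n+1}$, (4.7) yields

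$$\|x_n-x^*\|^{1/N}\le\big(O(e^{-n^2})\big)^{1/N_{n+1}}\le\rho'+o(1).$$

Letting $\rho'\downarrow\rho_\varepsilon$ proves (4.9).

Finally, Steps 2 and 3 use $2T/\tau+O(1)$ values of $f$ per stage. By (4.11), $\theta\le\frac12$ and $L\ge\sigma$,

$$\frac2\tau\le\frac{16}\theta\Big(1+\frac{\hat L}\mu\Big)\le\frac{88L}{\theta\sigma}.$$

For $\varepsilon>0$, the total up to stage $n$ is at most $(88+o(1))Ln^2/(\varepsilon\sigma)$, which gives (4.10) as above. For $\varepsilon=0$ the total is $O(n^2\ln n)$, and by (4.7) distance $\delta$ is reached with $n^2=O(\ln(1/\delta))$. □

## 5 Examples showing that the rates are optimal

In this section $H$ is infinite-dimensional, $e$ is a fixed unit vector, and $p=1$. A method is *deterministic* if its queries and reported points are functions of the answers received so far. Each example gives the method complete knowledge of one of $f$ and $c$, and counts evaluations of the other.

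Both examples use the resisting oracle of [16]. The first $k$ answers determine the reported point $\hat x_k$ and the next query $\xi_k$. We then choose a unit vector

$$e_k\perp\{e,\ e_0,\dots,e_{k-1},\ \xi_0,\dots,\xi_k,\ \hat x_0,\dots,\hat x_k\}.\tag{5.1}$$

This process defines a single problem consistent with all the answers, provided that the following holds:

(Z) *At a point orthogonal to all $e_j$ with $j\ge k$, the answer depends only on that point and on $e_0,\dots,e_k$.*

If $x^*$ is a nonzero multiple of $\sum_j\rho^je_j$ with $0<\rho<1$, then (5.1) gives

$$\|\hat x_N-x^*\|\ge\rho^N\|x^*\|,\quad\forall N\ge0.\tag{5.2}$$

**Example 5.1** (cf. [5]) Let $\sigma,\eta,K>0$ and $f(x)=\sigma x+\eta e$. Put $\chi=\eta K/\sigma$, $\rho=\rho_*(\chi)$ and $\gamma=1/(1-\rho)$, so that $\gamma^2=1+\chi$. For an orthonormal sequence $\{e_j\}\subset e^\perp$, define

$$v_i=\sum_{j<i}\rho^je_j+\gamma\rho^ie_i,\qquad\beta_i=\frac{\gamma(\gamma-1)\rho^{2i}}{1-\rho^2},\qquad v_\infty=\sum_{j\ge0}\rho^je_j,\qquad\beta_\infty=0.$$

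Let

$$\phi(z)=\sup_{0\le i\le\infty}\{\langle v_i,z\rangle+\beta_i\},\qquad\Phi(x)=\min_z\Big\{\phi(z)+\tfrac12\|x-z\|^2\Big\}.$$

The Moreau envelope $\Phi$ is convex. Its gradient is $1$-Lipschitz and equals $x-z$ at the minimizer $z$ [1]. Set

$$x^*=-\chi v_\infty,\qquad c(x)=K\big(\Phi(x)-\Phi(x^*)\big)-\langle e,x\rangle.$$

We first verify that $x^*$ is the solution. Direct summation gives $\langle v_i-v_\infty,v_\infty\rangle=\beta_i/\gamma^2$. Hence all the affine pieces of $\phi$ agree at $z^*=-\gamma^2v_\infty$, and $x^*-z^*=v_\infty\in\partial\phi(z^*)$. It follows that

$$\nabla\Phi(x^*)=v_\infty,\qquad\Phi(x^*)=\frac{1/2-\gamma^2}{1-\rho^2}.$$

Thus $c(x^*)=0$ and $f(x^*)+\eta\nabla c(x^*)=0$. Also $c(x^*+e)=-1$. So C1 and C2 hold with $L=\sigma$, the unique multiplier is $\eta$, and we may take $\Lambda=\eta K$.

To verify (Z), let $x\perp e_j$ for all $j\ge k$. Put $\phi_k=\max_{i\le k}\{\langle v_i,\cdot\rangle+\beta_i\}$, and let $z$ minimize $\phi_k+\frac12\|x-\cdot\|^2$. Then $x-z\in\operatorname{conv}\{v_0,\dots,v_k\}$. Therefore $z\perp e_j$ for $j>k$, and $-\gamma\rho^k\le\langle z,e_k\rangle\le0$. For $k<i\le\infty$,

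$$\langle v_i-v_k,z\rangle=(1-\gamma)\rho^k\langle z,e_k\rangle\le\gamma(\gamma-1)\rho^{2k}=\beta_k-\beta_{k+1}\le\beta_k-\beta_i.$$

Hence $\phi(z)=\phi_k(z)$. Since $\phi\ge\phi_k$, the point $z$ is also the minimizer defining $\Phi(x)$. The value $\Phi(x^*)$ does not depend on the sequence $\{e_j\}$, so (Z) holds. By (5.2), $\mathsf R_c\ge\rho_*(\eta K/\sigma)$.

**Example 5.2** This is a standard chain construction (cf. [13, 16]). Let $L>\sigma$, $\rho=(L-\sigma)/(L+\sigma)$ and $c(x)=-\langle e,x\rangle$. Define

$$Ax=\sum_{j\ge0}\langle x,e_j\rangle e_{j+1},\qquad f(x)=\frac{L+\sigma}2\,(x-\rho Ax-e_0).$$

Since $\|A\|\le1$, the mapping $f$ is $\sigma$-strongly monotone and $L$-Lipschitz. It satisfies (Z) and vanishes at $x^*=\sum_j\rho^je_j\in C$. The constraint is affine, so every $\Lambda\ge0$ is allowed. By (5.2), $\mathsf R_f\ge\rho$. If $L\ge2\sigma$, then $\ln(1/\rho)\le2\sigma/(L-\sigma)\le4\sigma/L$.

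**Theorem 5.1** *Let $H$ be infinite-dimensional, $0<\sigma\le L$ and $\Lambda>0$. Let $\mathcal P$ be the class of problems satisfying C1 and C2 with these constants. Then*

$$\min_{\text{deterministic methods}}\ \sup_{\mathcal P}\ \mathsf R_c=1-\sqrt{\frac\sigma{\sigma+\Lambda}}.$$

*Algorithm 2 with $\varepsilon=0$ attains the minimum for all $\sigma,L,\Lambda$ simultaneously. If $L\ge2\sigma$, every deterministic method also has $\sup_{\mathcal P}\mathsf R_f\ge e^{-4\sigma/L}$. Thus, for fixed $\varepsilon>0$, the exponent in (4.10) has the optimal order in $\sigma/L$.*

*Proof* The upper bounds follow from Theorem 4.1 and Remark 2.1. The lower bounds follow from Example 5.1 with $\eta K=\Lambda$ and from Example 5.2. □

**Remark 5.1** The problem in Example 5.1 is to compute the single projection $P_C(-\eta e/\sigma)$. In terms of the worst-case factor $\mathsf R_c$, solving a strongly pseudomonotone variational inequality under C1 and C2 is therefore exactly as hard as computing one projection with the same ratio $\Lambda/\sigma$.
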